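# Doxastic Strategies and Timestamps: A Short Proof of Strong Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A coalition has a doxastic strategy when the available data, given trust in certain data, supports the belief that a specific joint action will reach a goal. Jiang and Naumov axiomatised such strategies together with trust-based beliefs.

This paper gives a simpler proof that their system is sound and strongly complete, for sets of actors and data variables of any cardinality. Timestamps replace the canonical tree, and the harmony construction is not needed. The same argument axiomatises the variant in which different datasets are trusted before and after the action.

## 1 Introduction

On 23 July 1983, Air Canada Flight 143 left Montreal for Edmonton with its fuel gauges out of order. The fuel had been measured by hand, and its mass $m$ had been computed in pounds but read as kilograms. The tanks ran dry on the way, and the pilots glided to a former air base at Gimli, Manitoba (Lockwood 1985).

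At departure, the crew had the value of $m$ and trusted it. This gave them a belief, and also a plan that they expected to work:

$$\mathsf B^{m}_{m}(\text{“there is enough fuel”}),\qquad [\text{Crew}]^{m}_{m}(\text{“the aircraft reaches Edmonton”}).$$

In both formulae, the subscript lists the available data and the superscript lists the trusted data. The plan failed because the trusted data was not trustworthy.

Modalities of this kind without trust are studied by Baltag and van Benthem (2021) for knowledge and by Jiang and Naumov (2022a) for strategies. The belief modality $\mathsf B^T_X$ comes from Jiang and Naumov (2022b). The *doxastic strategy* modality $[C]^T_X$ comes from Jiang and Naumov (2024), whose main theorem is that nine axioms are sound and strongly complete for $\mathsf B^T_X$ and $[C]^T_X$. We know of no earlier proof of that theorem other than theirs.

Their completeness proof solves three problems with three separate constructions.

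1. States that agree on each variable in $X$ must agree on what $X$ informs as a whole. For this, the states are arranged in a *tree*, following Fagin, Halpern, and Vardi (1992), and formulae are transported along its paths.
2. A coalition must not be able to use a strategy that depends on data it lacks. For this, votes are signed with states and nodes are given many *clones*. A pigeonhole argument about subtrees, called *cones*, then finds a clone that no signature can imitate.
3. Refuting a strategy takes two matching states, one before the transition and one after it. For this, two sets of formulae are extended simultaneously under an invariant called *harmony*, a technique of Naumov and Tao (2018).

We solve the first two problems with one device. The value of a variable is a *timestamp*, and the timestamp of a dataset is the supremum of the values of its variables. This one ordinal determines everything that the dataset informs, and it also serves as the signature on a vote. To defeat a coalition that has only dataset $X$, we overwrite all other variables with a timestamp later than all its votes. The tree, clones, and cones are thereby replaced with Lemmas 3 and 4.

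For the third problem, we choose the set of formulae for the later state first and the one for the earlier state second. Lemma 6 does this and replaces the four lemmas about harmony. Its second step adapts the classical argument for finding an intermediate point in a canonical model (Lemmon and Scott 1977).

Several ingredients are retained from Jiang and Naumov (2024): the condition on trustworthy data in a state, the use of the Cooperation axiom in Lemma 6, and the case split in Lemma 7. So is the voting mechanism, which has earlier roots (Goranko and van Drimmelen 2006; Naumov and Tao 2018). Adding coordinates to states in order to handle intersections of relations is also an old idea, known as copying (Gargov and Passy 1990; see also Balbiani and van Ditmarsch 2024). We have not seen the timestamp construction elsewhere. The simplified completeness proofs of Wáng and Ågotnes (2020) for intersection modalities use trees, as does the proof of Liu and Wang (2025) for distributed know-how.

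Sections 2–4 recall the games, the language, and the axioms. Section 5 proves strong completeness using only standard facts about propositional logic and cardinals. Section 6 treats separate *ex ante* and *ex post* trust. Soundness is verified in the appendix.

## 2 Games

Fix a nonempty set of atomic propositions, a set $V$ of data variables, and a set $\mathcal A$ of actors. These sets may be finite or infinite. Subsets of $V$ are *datasets*, and subsets of $\mathcal A$ are *coalitions*. The games, semantics, and axioms below are those of Jiang and Naumov (2024).

**Definition 1.** A *game* $(W,\{\sim_x\}_{x\in V},\{\mathcal T_w\}_{w\in W},\Delta,M,\pi)$ consists of

1. a set $W$ of states,
2. an equivalence relation $\sim_x$ on $W$ for each $x\in V$,
3. a dataset $\mathcal T_w$, the variables trustworthy in $w$, for each $w\in W$,
4. a nonempty set $\Delta$ of actions,
5. a mechanism $M\subseteq W\times\Delta^{\mathcal A}\times W$,
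6. a set $\pi(p)\subseteq W$ for each atomic proposition $p$.

A *profile* of coalition $C$ is a function $s\in\Delta^C$. A state may have any number of successors under a profile $\delta\in\Delta^{\mathcal A}$, including none. The notation $w\sim_X u$ means that $w\sim_x u$ for all $x\in X$.

## 3 Syntax and Semantics

The formulae of the language $\Phi$ are given by

$$\varphi::=p\mid\neg\varphi\mid(\varphi\to\varphi)\mid\mathsf B^T_X\varphi\mid[C]^T_X\varphi,$$

with $T,X\subseteq V$ and $C\subseteq\mathcal A$. The symbols $\top,\bot,\vee,\leftrightarrow$ are the usual abbreviations.

For a state $w$ and a profile $s$ of some coalition, let

$$
\begin{aligned}
\mathrm{Bel}^T_X(w)&=\{u\in W\mid w\sim_X u\text{ and }T\subseteq\mathcal T_u\},\\
\mathrm{Out}^T_X(w,s)&=\{v\in W\mid T\subseteq\mathcal T_v\text{ and }(u,\delta,v)\in M\\
&\qquad\qquad\text{for some }u\in\mathrm{Bel}^T_X(w)\text{ and some }\delta\in\Delta^{\mathcal A}\text{ extending }s\}.
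\end{aligned}
$$

**Definition 2.** Satisfaction is classical for $\neg$ and $\to$. In addition,

1. $w\Vdash p$ iff $w\in\pi(p)$,
2. $w\Vdash\mathsf B^T_X\varphi$ iff $u\Vdash\varphi$ for all $u\in\mathrm{Bel}^T_X(w)$,
3. $w\Vdash[C]^T_X\varphi$ iff there is $s\in\Delta^C$ such that $v\Vdash\varphi$ for all $v\in\mathrm{Out}^T_X(w,s)$.

## 4 Axioms

The axioms are all propositional tautologies in $\Phi$ and all instances of the following schemes.

1. Truth: $\mathsf B^\varnothing_X\varphi\to\varphi$.
2. Negative Introspection: $\neg\mathsf B^T_X\varphi\to\mathsf B^\varnothing_X\neg\mathsf B^T_X\varphi$.
3. Distributivity: $\mathsf B^T_X(\varphi\to\psi)\to(\mathsf B^T_X\varphi\to\mathsf B^T_X\psi)$.
4. Trust: $\mathsf B^T_X(\mathsf B^T_Y\varphi\to\varphi)$.
5. Monotonicity: $\mathsf B^T_X\varphi\to\mathsf B^{T'}_{X'}\varphi$ and $[C]^T_X\varphi\to[C']^{T'}_{X'}\varphi$, for $T\subseteq T'$, $X\subseteq X'$, $C\subseteq C'$.
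6. Cooperation: $[C]^T_X(\varphi\to\psi)\to([D]^T_X\varphi\to[C\cup D]^T_X\psi)$, for disjoint $C$ and $D$.
7. Strategic Introspection: $[C]^T_X\varphi\leftrightarrow\mathsf B^T_X[C]^T_X\varphi$.
8. Belief in Unavoidability: $\mathsf B^T_X[\varnothing]^T_Y\varphi\to[\varnothing]^T_X\varphi$.
9. Public Belief: $\mathsf B^T_\varnothing\varphi\to[\varnothing]^T_\varnothing\varphi$.

*Theorems* are obtained from the axioms by Modus Ponens and Necessitation (from $\varphi$, infer $\mathsf B^\varnothing_\varnothing\varphi$). The notation $F\vdash\varphi$ means that $\varphi$ follows from $F$ and the theorems by Modus Ponens alone. A set $F$ is *consistent* if $F\nvdash\bot$. It is *closed* if $F\vdash\varphi$ implies $\varphi\in F$.

We abbreviate “maximal consistent set” to *MCS*. From propositional logic we use the deduction theorem, the Boolean properties of MCSs, and Lindenbaum's lemma: if $F\nvdash\varphi$, then some MCS includes $F$ and omits $\varphi$.

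**Theorem 1 (soundness).** *Every theorem is satisfied in every state of every game.*

The appendix contains the proof. Before turning to completeness, we record two facts about MCSs. Write

$$\mathsf B^T_X(F)=\{\varphi\mid\mathsf B^T_X\varphi\in F\},\qquad[\varnothing]^T_X(F)=\{\varphi\mid[\varnothing]^T_X\varphi\in F\}.$$

**Lemma 1.** *If $F$ is an MCS, then $\mathsf B^T_\varnothing(F)\subseteq[\varnothing]^T_X(F)$, and the sets $\mathsf B^T_X(F)$ and $[\varnothing]^T_X(F)$ are closed.*

*Proof.* The inclusion follows from Public Belief and Monotonicity. By Necessitation and Monotonicity, every set of the form $\mathsf B^T_X(F)$ contains all theorems. By the inclusion, so does $[\varnothing]^T_X(F)$. Closure under Modus Ponens is Distributivity for the first set, and Cooperation with $C=D=\varnothing$ for the second. ∎

An *$X$-formula* is a formula $\mathsf B^Q_Y\psi$ or $[D]^Q_Y\psi$ with $Y\subseteq X$, where $Q$, $D$, and $\psi$ are arbitrary. Write $F\equiv_X G$ if $F$ and $G$ contain the same $X$-formulae. This is an equivalence relation, and it implies $F\equiv_Y G$ for every $Y\subseteq X$.

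**Lemma 2.** *If $F$ and $G$ are MCSs and $\mathsf B^T_X(F)\subseteq G$, then $\mathsf B^T_V(G)\subseteq G$ and $F\equiv_X G$.*

*Proof.* By Trust, each formula $\mathsf B^T_V\varphi\to\varphi$ belongs to $\mathsf B^T_X(F)$ and hence to $G$. This gives the first claim.

For the second, we show that any MCSs $E$ and $E'$ satisfy

$$\text{if }\mathsf B^\varnothing_X(E)\subseteq E'\text{, then every }X\text{-formula in }E'\text{ is in }E.\tag{1}$$

By Strategic Introspection, it is enough to consider formulae $\mathsf B^Q_Y\psi$ with $Y\subseteq X$. If such a formula is not in $E$, then Negative Introspection and Monotonicity put its negation in $\mathsf B^\varnothing_X(E)\subseteq E'$. This proves (1).

Monotonicity gives $\mathsf B^\varnothing_X(F)\subseteq G$, so every $X$-formula in $G$ is in $F$ by (1). In particular, $\mathsf B^\varnothing_X(G)\subseteq\mathsf B^\varnothing_X(F)$, and the latter set is included in $F$ by Truth. Applying (1) again, every $X$-formula in $F$ is in $G$. ∎

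## 5 Strong Completeness

We define the canonical game, examine the two modalities in turn, and then assemble the results.

### 5.1 Canonical Game

Fix an MCS $L_0$. Let $\kappa$ be an infinite successor cardinal greater than $|V|$, $|\mathcal A|$, and the number of MCSs. A *timestamp* is an ordinal below $\kappa$. Since $\kappa$ is regular, any family of timestamps indexed by variables or by actors has its supremum below $\kappa$.

Extend $L_0$ to a list $(L_\alpha)_{\alpha<\kappa}$ of MCSs in which every MCS occurs at arbitrarily late positions. To obtain such a list, partition $\kappa$ into sets of size $\kappa$, one for each MCS, and give $L_0$ the part containing $0$.

For a function $d:V\to\kappa$, the timestamp of a dataset $Y$ is

$$d[Y]=\sup\{d(y)\mid y\in Y\}.$$

In particular, $d[\varnothing]=0$.

**Definition 3.** The set $W$ consists of the triples $(F,T,d)$, where $F$ is an MCS, $T\subseteq V$, and $d:V\to\kappa$, such that

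- (S1) $\mathsf B^T_V(F)\subseteq F$,
- (S2) $F\equiv_Y L_{d[Y]}$ for every dataset $Y$.

We write $w=(F_w,\mathcal T_w,d_w)$, so the second component is the trustworthy dataset of $w$. Let $w\sim_x u$ iff $d_w(x)=d_u(x)$, and let $\pi(p)=\{w\mid p\in F_w\}$.

Condition (S1) says that beliefs resting on trustworthy data are true. To read (S2), think of $d(x)$ as the last time that $x$ was overwritten, and of $L_\alpha$ as a description of the world at time $\alpha$. No variable in $Y$ has changed since time $d[Y]$, so no $Y$-formula has changed its truth value since then.

An action is a vote for a formula, accompanied by a timestamp. To use a strategy informed by $Y$, the voters must quote the timestamp of $Y$.

**Definition 4.** Let $\Delta=\Phi\times\kappa$. A triple $(u,\delta,v)$ belongs to $M$ iff $\psi\in F_v$ for every formula $[D]^Q_Y\psi\in F_u$ such that

$$Q\subseteq\mathcal T_u\cap\mathcal T_v\qquad\text{and}\qquad\delta(a)=(\psi,d_u[Y])\text{ for all }a\in D.$$

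Each $\sim_x$ is an equivalence relation and $\Delta$ is nonempty, so we have defined a game.

### 5.2 Properties of the belief modality

**Lemma 3.** *If $w\sim_X u$, then $d_w[X]=d_u[X]$ and $F_w\equiv_X F_u$.*

*Proof.* The functions $d_w$ and $d_u$ agree on $X$, so they have the same supremum $\alpha$ there. By (S2), $F_w\equiv_X L_\alpha\equiv_X F_u$. ∎

The next lemma builds a new state by overwriting the variables outside $X$.

**Lemma 4.** *Let $w$ be a state, $G$ an MCS including $\mathsf B^T_X(F_w)$, and $\beta$ a timestamp. Then there is a state $u=(G,T,e)$ such that $w\sim_X u$ and $e[Y]>\beta$ for every dataset $Y\not\subseteq X$.*

*Proof.* Choose a timestamp $\alpha$ greater than both $\beta$ and $d_w[V]$ such that $L_\alpha=G$. Let $e$ agree with $d_w$ on $X$ and take the value $\alpha$ elsewhere. By Lemma 2, the triple $(G,T,e)$ satisfies (S1), and $G\equiv_X F_w$.

If $Y\subseteq X$, then $e[Y]=d_w[Y]$, so $G\equiv_Y F_w\equiv_Y L_{e[Y]}$. If $Y\not\subseteq X$, then $e[Y]=\alpha>\beta$ and $G=L_{e[Y]}$. Hence (S2) holds as well. ∎

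**Lemma 5.** *$\mathsf B^T_X\varphi\in F_w$ iff $\varphi\in F_u$ for all $u\in\mathrm{Bel}^T_X(w)$.*

*Proof.* $(\Rightarrow)$ Let $u\in\mathrm{Bel}^T_X(w)$. Then $\mathsf B^T_X\varphi\in F_u$ by Lemma 3. Monotonicity gives $\mathsf B^{\mathcal T_u}_V\varphi\in F_u$, and (S1) gives $\varphi\in F_u$.

$(\Leftarrow)$ Suppose that $\varphi\notin\mathsf B^T_X(F_w)$. This set is closed by Lemma 1, so some MCS $G$ includes it and omits $\varphi$. Lemma 4 provides $u\in\mathrm{Bel}^T_X(w)$ with $F_u=G$. ∎

### 5.3 Properties of the doxastic strategy modality

The following lemma describes the two ends of a transition that refutes a strategy: $G$ before the transition and $H$ after it. When it is applied, $C_\psi$ will consist of the members of $C$ who vote for $\psi$.

**Lemma 6.** *Let $F$ be an MCS with $[C]^T_X\varphi\notin F$, and let $(C_\psi)_{\psi\in\Phi}$ be pairwise disjoint subsets of $C$. Then there are MCSs $G$ and $H$ such that*

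1. *$\varphi\notin H$,*
2. *$\psi\in H$ whenever $[C_\psi]^T_X\psi\in F$,*
3. *$\mathsf B^T_\varnothing(F)\subseteq H$,*
4. *$\mathsf B^T_X(F)\subseteq G$,*
5. *$[\varnothing]^T_V(G)\subseteq H$.*

*Proof. Step 1: choosing $H$.* Let $\Psi=\{\psi\mid[C_\psi]^T_X\psi\in F\}$ and suppose that $\Psi\vdash\varphi$. Then

$$\psi_1\to(\psi_2\to\cdots(\psi_n\to\varphi)\cdots)$$

is a theorem for some distinct $\psi_1,\dots,\psi_n\in\Psi$, where $n\ge0$. By Lemma 1, this theorem lies in $[\varnothing]^T_X(F)$. The coalitions $C_{\psi_i}$ are pairwise disjoint, so $n$ applications of Cooperation give $[C_{\psi_1}\cup\dots\cup C_{\psi_n}]^T_X\varphi\in F$. Then $[C]^T_X\varphi\in F$ by Monotonicity, a contradiction.

Hence some MCS $H$ includes $\Psi$ and omits $\varphi$. By Lemma 1 and Monotonicity,

$$\mathsf B^T_\varnothing(F)\subseteq[\varnothing]^T_X(F)\subseteq\Psi\subseteq H.\tag{2}$$

This establishes items 1–3.

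*Step 2: choosing $G$.* Items 4 and 5 hold for any MCS $G$ that includes

$$\Gamma=\mathsf B^T_X(F)\cup\{\neg[\varnothing]^T_V\chi\mid\chi\notin H\}.$$

It therefore suffices to show that every finite subset of $\Gamma$ is consistent.

Take $\chi_1,\dots,\chi_n\notin H$ and let $\chi$ be their disjunction, which is $\bot$ if $n=0$. Then $\chi\notin H$, so $[\varnothing]^T_X\chi\notin F$ by (2). By Belief in Unavoidability, $[\varnothing]^T_V\chi\notin\mathsf B^T_X(F)$. The last set is closed, so some MCS $G'$ includes it and omits $[\varnothing]^T_V\chi$.

The closed set $[\varnothing]^T_V(G')$ omits $\chi$, so it omits every $\chi_i$. Thus $G'$ includes $\mathsf B^T_X(F)$ and contains each $\neg[\varnothing]^T_V\chi_i$, as required. ∎

**Lemma 7.** *$[C]^T_X\varphi\in F_w$ iff there is $s\in\Delta^C$ such that $\varphi\in F_v$ for all $v\in\mathrm{Out}^T_X(w,s)$.*

*Proof.* $(\Rightarrow)$ Put $s(a)=(\varphi,d_w[X])$ for all $a\in C$. Let $v\in\mathrm{Out}^T_X(w,s)$, with witnesses $u$ and $\delta$. Then $T\subseteq\mathcal T_u\cap\mathcal T_v$. By Lemma 3, $[C]^T_X\varphi\in F_u$ and $\delta(a)=(\varphi,d_u[X])$ for all $a\in C$. Hence $\varphi\in F_v$ by Definition 4.

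$(\Leftarrow)$ Suppose that $[C]^T_X\varphi\notin F_w$, and take any $s\in\Delta^C$. Extend $s$ to $\delta\in\Delta^{\mathcal A}$ by giving the action $(\top,0)$ to all actors outside $C$. Let $\beta<\kappa$ be the supremum of the timestamps used in $\delta$. Let $C_\psi$ be the set of $a\in C$ for which the first component of $s(a)$ is $\psi$.

Apply Lemma 6 to $F_w$ to obtain $G$ and $H$. By item 4 and Lemma 4, there is a state $u=(G,T,e)$ such that $w\sim_X u$ and

$$e[Y]>\beta\quad\text{for every }Y\not\subseteq X.\tag{3}$$

By item 3 and Lemma 4 with $\varnothing$ in place of $X$, there is also a state $v=(H,T,e')$. By item 1, $\varphi\notin F_v$. It remains to show that $(u,\delta,v)\in M$, for then $v\in\mathrm{Out}^T_X(w,s)$.

Consider a formula $[D]^Q_Y\psi\in G$ such that $Q\subseteq T$ and $\delta(a)=(\psi,e[Y])$ for all $a\in D$. We need $\psi\in H$.

*Case I: $D=\varnothing$.* Monotonicity gives $[\varnothing]^T_V\psi\in G$, so $\psi\in H$ by item 5.

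*Case II: $D\not\subseteq C$.* Some member of $D$ votes for $\top$, so $\psi=\top\in H$.

*Case III: $\varnothing\ne D\subseteq C$.* Some actor uses the timestamp $e[Y]$, so $e[Y]\le\beta$. Hence $Y\subseteq X$ by (3). Since also $D\subseteq C_\psi$, Monotonicity gives $[C_\psi]^T_X\psi\in G$. By Lemma 3, this $X$-formula belongs to $F_w$. Therefore $\psi\in H$ by item 2. ∎

### 5.4 Final Steps

**Lemma 8.** *For every state $w$ of the canonical game and every formula $\varphi$, we have $w\Vdash\varphi$ iff $\varphi\in F_w$.*

*Proof.* Use induction on $\varphi$. The atomic case is the definition of $\pi$, and the Boolean cases hold because $F_w$ is an MCS. The two modal cases follow from Definition 2, the induction hypothesis, and Lemmas 5 and 7 respectively. ∎

**Theorem 2 (strong completeness).** *Let $F\subseteq\Phi$ and $\varphi\in\Phi$. If $F\nvdash\varphi$, then some state of some game satisfies every formula in $F$ and does not satisfy $\varphi$.*

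*Proof.* Choose an MCS $L_0$ that includes $F$ and omits $\varphi$, and form its canonical game. Let $d$ be the constant function $0$. The triple $w=(L_0,\varnothing,d)$ satisfies (S1) by Truth. It satisfies (S2) because $d[Y]=0$ for all $Y$. By Lemma 8, $w$ is the required state. ∎

## 6 Ex Ante and Ex Post Trust

Jiang and Naumov (2024) also define a modality $[C]^{A,P}_X$, where $A$ is trusted before the transition and $P$ after it. Its semantics is item 3 of Definition 2 with the set $\mathrm{Out}^{A,P}_X(w,s)$. This set is defined like $\mathrm{Out}^T_X(w,s)$, but with the conditions $u\in\mathrm{Bel}^A_X(w)$ and $P\subseteq\mathcal T_v$.

They give the new form of Public Belief and expect their results to extend, but leave this unchecked. To verify it, keep the inference rules, the tautologies, and the axiom schemes for $\mathsf B$ alone. Replace the other schemes as follows.

- Monotonicity: $[C]^{A,P}_X\varphi\to[C']^{A',P'}_{X'}\varphi$, for $C\subseteq C'$, $A\subseteq A'$, $P\subseteq P'$, $X\subseteq X'$.
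- Cooperation: as before, with superscript $A,P$ throughout.
- Strategic Introspection: $[C]^{A,P}_X\varphi\leftrightarrow\mathsf B^A_X[C]^{A,P}_X\varphi$.
- Belief in Unavoidability: $\mathsf B^A_X[\varnothing]^{A,P}_Y\varphi\to[\varnothing]^{A,P}_X\varphi$.
- Public Belief: $\mathsf B^P_\varnothing\varphi\to[\varnothing]^{\varnothing,P}_\varnothing\varphi$.

**Theorem 3.** *This system, in the language with modalities $\mathsf B^T_X$ and $[C]^{A,P}_X$, is sound and strongly complete for the games of Definition 1.*

*Proof.* Soundness is covered in the appendix. For completeness, repeat Sections 4 and 5. On strategy modalities and on $\mathrm{Out}$, write $A,P$ for the superscript $T$ and $Q,R$ for the superscript $Q$. The remaining changes are these.

1. The inclusion in Lemma 1 becomes $\mathsf B^P_\varnothing(F)\subseteq[\varnothing]^{A,P}_X(F)$.
2. In Definition 4, the trust condition for $[D]^{Q,R}_Y\psi$ becomes $Q\subseteq\mathcal T_u$ and $R\subseteq\mathcal T_v$.
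3. In Lemma 6 and its proof, $\mathsf B^T_X(F)$ becomes $\mathsf B^A_X(F)$, and $\mathsf B^T_\varnothing(F)$ becomes $\mathsf B^P_\varnothing(F)$.
4. The forward direction of Lemma 7 uses $A\subseteq\mathcal T_u$ and $P\subseteq\mathcal T_v$. In the backward direction, Lemma 4 yields $u=(G,A,e)$ and $v=(H,P,e')$. The formula under consideration then has $Q\subseteq A$ and $R\subseteq P$, which is what Monotonicity needs in Cases I and III.

Definition 3, Lemmas 2–5 and 8, and the proof of Theorem 2 need no further change. ∎

## 7 Conclusion

The canonical game for doxastic strategies needs only one timestamp per variable. The supremum of the timestamps in a dataset both fixes what the dataset informs and certifies the votes that rely on it. Choosing the outcome of a transition before its source then completes the proof of Jiang and Naumov's theorem, for arbitrary sets of actors and variables, and of its extension to *ex ante* and *ex post* trust.

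## Appendix: Soundness

*Proof of Theorem 1.* The definitions give three facts about any game.

- **(a)** If $T\subseteq\mathcal T_u$, then $u\in\mathrm{Bel}^T_Y(u)$ for every $Y$.
- **(b)** If $w\sim_X u$, then $\mathrm{Bel}^T_X(w)=\mathrm{Bel}^T_X(u)$ and $\mathrm{Out}^T_X(w,s)=\mathrm{Out}^T_X(u,s)$. Hence $w$ and $u$ agree on $\mathsf B^T_X\varphi$ and on $[C]^T_X\varphi$.
- **(c)** The sets $\mathrm{Bel}$ and $\mathrm{Out}$ can only shrink when a dataset is enlarged or the profile is extended.

Tautologies and Distributivity are immediate, and both inference rules preserve validity. Truth and Trust follow from (a), and Negative Introspection follows from (b).

Monotonicity follows from (c), since $\Delta\ne\varnothing$ allows any profile to be extended to a larger coalition. For Cooperation, apply (c) to the union of the two witnessing profiles, which have disjoint domains.

The left-to-right part of Strategic Introspection follows from (b). So does the converse when $\mathrm{Bel}^T_X(w)$ is nonempty. When it is empty, so is $\mathrm{Out}^T_X(w,s)$, and any $s\in\Delta^C$ witnesses $[C]^T_X\varphi$.

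Let $\varepsilon$ be the unique profile of the empty coalition. For Belief in Unavoidability, suppose that $w\Vdash\mathsf B^T_X[\varnothing]^T_Y\varphi$. Take $v\in\mathrm{Out}^T_X(w,\varepsilon)$, with witness $u\in\mathrm{Bel}^T_X(w)$. Then $u\Vdash[\varnothing]^T_Y\varphi$, and $v\in\mathrm{Out}^T_Y(u,\varepsilon)$ by (a). Hence $v\Vdash\varphi$.

Public Belief holds because $\mathrm{Out}^T_\varnothing(w,\varepsilon)\subseteq\mathrm{Bel}^T_\varnothing(w)$. ∎

For the system of Section 6, facts (b) and (c) hold with $\mathrm{Out}^{A,P}$ in place of $\mathrm{Out}^T$. Public Belief follows from $\mathrm{Out}^{\varnothing,P}_\varnothing(w,\varepsilon)\subseteq\mathrm{Bel}^P_\varnothing(w)$. The arguments for the other strategy axioms apply with superscript $A,P$ on $\mathrm{Out}$ and the strategy modalities, and superscript $A$ on $\mathrm{Bel}$ and $\mathsf B$.
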